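# Extended formulations and the Lovász–Schrijver operator, graph by graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We relate the size of the smallest formulation of a stable set polytope to the strength of the semidefinite Lovász–Schrijver operator $N_+$ on that same polytope. Let $G$ be a graph with $n$ vertices and let $0<\theta\le 1/2$. If $STAB(G)$ has an exact linear or semidefinite extended formulation of size $S$, then $(\log nS)^{O(1/\theta)}$ rounds of $N_+$, applied to the edge formulation, have integrality gap at most $2n^\theta$. Hence a graph that keeps a polynomial gap for polynomially many rounds itself requires formulations of size $2^{n^{\Omega(1)}}$. A sharper bound holds for dynamic programming. If a $(\max,+)$-circuit of size $S$ solves the weighted stable set problem on $G$, then $O(\epsilon^{-3}\log^4 n\,\log S)$ rounds have gap at most $1+\epsilon$.

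## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge2$ vertices. Its *stable set polytope* $STAB(G)$ is the convex hull of the incidence vectors of its stable sets. For $w\in\mathbb R^V_+$ and $U\subseteq V$, let $\alpha_w(U)$ be the largest weight of a stable set contained in $U$. Let $N_+^k(G)$ be the relaxation obtained from the edge formulation by $k$ rounds of the operator $N_+$ (defined below). Throughout, $\log$ is to base 2.

Bienstock and Ozbay [BO04] proved that level $k$ of the Sherali–Adams hierarchy describes $STAB(G)$ whenever $G$ has tree-width at most $k$. Thus a generic lift-and-project operator benefits from a tree-decomposition that it is never given. Small tree-width is only one of many reasons for a polytope to have a compact formulation. We ask whether a generic operator benefits from *every* such reason.

**Definition 1.1** *The gap $\gamma_k(G)$ is the maximum of $w^Tx/\alpha_w(V)$ over all $x\in N_+^k(G)$ and all nonzero $w\ge0$. The number $\mathrm{sxc}(G)$ is the least $S$ such that $STAB(G)$ is an affine image of an affine section of the cone of $S\times S$ positive semidefinite matrices.*

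A linear extended formulation with $S$ inequalities shows that $\mathrm{sxc}(G)\le S$. Our main theorem bounds the first quantity in terms of the second.

**Theorem 1.2** *There is an absolute constant $C$ with the following property. Let $G$ have $n\ge2$ vertices, let $S=\mathrm{sxc}(G)$, and let $0<\theta\le1/2$. Then*
$$\gamma_k(G)\le 2n^{\theta}\qquad\text{for all } k\ge(\log 4nS)^{C/\theta}.$$

For $S$ quasi-polynomial in $n$, polylogarithmically many rounds therefore bring the gap below any fixed power of $n$. One can also make both the gap and the number of rounds $2^{O(\sqrt{\log n\log\log n})}$. Theorem 1.2 follows from a structural result.

**Theorem 1.3** *There is an absolute constant $C$ with the following property. Let $G$ have $n\ge2$ vertices, let $h\ge2$, and let $0<\theta\le1/2$. Suppose that $\gamma_k(G)>2n^\theta$ for some $k\ge(h\log 4n)^{C/\theta}$. Then for every graph $H$ with $h$ vertices, $STAB(H)$ is affinely isomorphic to a face of $STAB(G)$.*

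For dynamic programming, modeled by $(\max,+)$-circuits (also defined below), the gap can be brought close to 1.

**Theorem 1.4** *There is an absolute constant $C$ with the following property. Let $G$ have $n\ge 2$ vertices and let $0<\epsilon\le1$. Suppose that $G$ has a $(\max,+)$-circuit of size $S$ and ratio at most $1+\epsilon/(24\ln en)$. Then*
$$\gamma_k(G)\le1+\epsilon\qquad\text{for all }k\ge C\epsilon^{-3}\log^4 n\,\log S .$$

Section 4 applies these results to valid inequalities in arbitrary graphs, to graphs without long odd holes, and to graphs excluding an induced minor. It also shows that $\Omega(\log n)$ rounds can be necessary even when $S=O(n)$.

### 1.1 Preliminaries

For $U\subseteq V$, let $\Gamma[U]$ consist of $U$ and all neighbors of vertices of $U$. Two sets are *anticomplete* if they are disjoint and no edge joins them. For a vector $\pi$ we write $\pi(U)=\sum_{v\in U}\pi_v$. The coordinatewise product of $w$ and $x$ is $w\circ x$.

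#### 1.1.1 The Lovász–Schrijver procedure

Let $N_+^0(G)=\{x\in[0,1]^V: x_u+x_v\le1\ \ \forall\,uv\in E\}$. For $k\ge1$, a vector $x\in[0,1]^V$ belongs to $N_+^k(G)$ if there is a symmetric matrix $Y$ with diagonal $x$ such that

(i) $Y-xx^T$ is positive semidefinite, and

(ii) $Ye_v\in x_v\,N_+^{k-1}(G)$ and $x-Ye_v\in(1-x_v)\,N_+^{k-1}(G)$ for every $v\in V$.

These sets are compact and convex, decrease with $k$, and contain $STAB(G)$. One can optimize over $N_+^k(G)$, to any fixed precision, in time $n^{O(k)}$ [LS91]. Section 4 uses three standard facts.

(F1) If $x\in N_+^k(G)$ and $0\le y\le x$, then $y\in N_+^k(G)$.

(F2) If $\phi:F\to G$ is a homomorphism and $x\in N_+^k(G)$, then $(x_{\phi(u)})_{u\in V(F)}\in N_+^k(F)$.

(F3) Let $U_1,\dots,U_t$ be pairwise anticomplete. If $x$ vanishes outside their union and its restriction to each $U_i$ lies in $N_+^k(G[U_i])$, then $x\in N_+^k(G)$.

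Each follows by induction on $k$. For (F1), set a row and column of $Y$ to zero and use convexity. For (F2), use the matrix $(Y_{\phi(u)\phi(v)})$. For (F3), put $Y_{uv}=x_ux_v$ outside the diagonal blocks.

The Lasserre hierarchy refines $N_+$ [L03], so our upper bounds apply to it too. They fail for the linear Sherali–Adams hierarchy, whose level $k$ has gap $n/(k+2)$ on the complete graph when $k\le n-2$.

#### 1.1.2 Extended formulations and dynamic programs

Exponential lower bounds for linear formulations of stable set polytopes were first proved in [FMPTW15]. We use the semidefinite version, due to Lee, Raghavendra and Steurer [LRS15]:
$$\max\{\mathrm{sxc}(H): |V(H)|=h\}\ \ge\ 2^{\Omega(h^{1/13})}.\tag{1}$$

The closest precedents for Theorem 1.2 are the results of [CLRS16] and [LRS15], by which hierarchies are as strong as general relaxations of comparable size for constraint satisfaction problems. See [KMR17] and [KoL26] for stronger quantitative bounds. Those results concern a relaxation that must handle all instances of a given size. The lifting arguments plant a gap instance in a larger set of variables, and give no bound for the polytope of the gap instance itself. Theorem 1.2 has a larger loss in the gap, but it holds for each individual graph. We know of no earlier result of this kind. Its hypothesis is an *exact* formulation. Approximate linear formulations can outperform the Lasserre hierarchy on the stable set problem [BPR15].

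A *$(\max,+)$-circuit* for $G$ has input gates labeled by variables $w_v$ or by $0$. Every other gate takes the maximum or the sum of two earlier gates. The *size* is the number of gates. The circuit has *ratio* $r$ if its output lies between $\alpha_w(V)/r$ and $\alpha_w(V)$ for every $w\ge0$, and it is *exact* if $r=1$. This is the usual model of pure dynamic programming [JS20], [K21]. For example, tree-width or clique-width $t$ yields an exact circuit of size $2^{O(t)}n$.

#### 1.1.3 Strategy for the proof of Theorem 1.2

We replace the objective $w^Tx$ by the norm $\|w\circ x\|_p$, where $p=1/(1-\theta)$, and maximize it over both $w$ and $x$. An optimal pair defines a probability measure $\pi$ on $V$. Optimality in $w$ forces sets of small measure to contain disproportionately heavy stable sets. If edges carried much of $\pi\times\pi$, conditioning on a vertex would increase the norm appreciably, and this cannot happen at every level. The second step is a relative of global correlation rounding [BRS11].

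The rest is combinatorial. The heavy stable sets let us grow many connected bipartite induced subgraphs whose neighborhoods have substantial measure. The adjacency pattern of these neighborhoods is a graph $Q$ of large chromatic number. Since $\pi$ is sparse, we can keep any chosen subset of these adjacencies in an induced subgraph. On a suitable face of $STAB(G)$, each bipartite piece then behaves like a single vertex.

Layered expansion and the use of private neighborhoods are familiar from work on induced subdivisions [CSSS21], [NSS24]. Sampling from flows to obtain an induced structure is used in [KL24]. The final contraction is akin to the t-contraction of [GS98].

## 2 Proof of Theorems 1.2 and 1.3

**Definition 2.1** *A $(\theta,\delta)$-witness in $G$ consists of a vector $w\ge0$ with $\alpha_w(V)=1$ and a probability vector $\pi$ on $V$ such that*

*(a) $\alpha_w(U)\ge\pi(U)^{1-\theta}$ for every $U\subseteq V$, and*

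*(b) $\sum_v\pi_v\,\pi(\Gamma[v])\le\delta$.*

Suppose that $U_1,\dots,U_t$ are pairwise anticomplete and that each has measure at most $\eta$. Since $\sum_i\alpha_w(U_i)\le1$, property (a) gives
$$\sum_i\pi(U_i)\ \le\ \eta^\theta\sum_i\pi(U_i)^{1-\theta}\ \le\ \eta^\theta.\tag{2}$$

The operator $N_+$ enters the proofs of our three theorems only through the next lemma.

**Lemma 2.2** *Let $0<\theta\le1/2$ and $k\ge1$. If $\gamma_k(G)>(1+\theta)n^\theta$, then $G$ has a $(\theta,\delta)$-witness with $\delta=2\ln n/(\theta k)$.*

*Proof.* Let $p=1/(1-\theta)$ and
$$g_j=\max\{\|w\circ x\|_p:\ x\in N_+^j(G),\ w\ge0,\ \alpha_w(V)\le1\}.$$
The maximum is attained, and $n\ge g_0\ge g_1\ge\dots\ge1$. By scaling,
$$\|w\circ y\|_p\le g_j\,\alpha_w(V)\qquad\text{for all }w\ge0,\ y\in N_+^j(G).\tag{3}$$
Hölder's inequality gives $\gamma_k(G)\le n^\theta g_k$, so $g_k>1+\theta$.

Put $\sigma=(\ln n)/k$. Since $g_0/g_k\le n$, there is $j\in\{1,\dots,k\}$ with $g_{j-1}\le e^\sigma g_j$. Write $g=g_j$ and let $(w,x)$ attain $g$. Then $\alpha_w(V)=1$ and $g>1+\theta$. Define
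$$\pi_v=(w_vx_v/g)^p .$$
Applying (3) to the restriction of $w$ to $U$ gives $g\,\pi(U)^{1/p}\le g\,\alpha_w(U)$. This is (a).

Let $Y$ certify that $x\in N_+^j(G)$. If $x_v>0$, the vector $x^v=Ye_v/x_v$ lies in $N_+^{j-1}(G)$. It has $x^v_v=1$, so it vanishes on the neighbors of $v$. Draw $u$ and $v$ independently from $\pi$, let $m$ be the probability that $uv\in E$, and put $Z=Y_{uv}/(x_ux_v)\ge0$.

Let $a_v=\pi_v/x_v$ on the support of $\pi$, and $a_v=0$ elsewhere. By condition (i),
$$\mathbf E[Z]=a^TYa\ge(a^Tx)^2=1 .$$
By (3),
$$\mathbf E[Z^p]\ \le\ \sum_{v:\,\pi_v>0}\pi_v\,\frac{\|w\circ x^v\|_p^p}{g^p}\ \le\ e^{\sigma p}.$$
Since $Z=0$ when $uv\in E$, Hölder's inequality yields
$$1\le \mathbf E[Z^p]^{1/p}(1-m)^{\theta}\le e^{\sigma-\theta m}.$$
Hence $m\le\sigma/\theta$.

It remains to bound the individual $\pi_v$. Fix $v$ with $\pi_v>0$, and let $w'$ be $w$ with coordinate $v$ set to zero. We have $\alpha_w(V\setminus\Gamma[v])\le1-w_v$. Write $x=Ye_v+(x-Ye_v)$ and apply (ii) and (3) to the two terms:
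$$g(1-\pi_v)^{1/p}=\|w'\circ x\|_p\le g_{j-1}\big(x_v(1-w_v)+1-x_v\big)\le ge^\sigma\big(1-g\pi_v^{1/p}\big).$$
Since $t^{1/p}\ge t$ on $[0,1]$, it follows that
$$1-\pi_v-\sigma\le e^{-\sigma}(1-\pi_v)\le1-g\pi_v.$$
Thus $\pi_v\le\sigma/(g-1)\le\sigma/\theta$. The sum in (b) equals $m+\sum_v\pi_v^2\le2\sigma/\theta$. ■

We next describe the subgraphs that will produce faces.

**Definition 2.3** *A model of a graph $H$ in $G$ is a family of disjoint sets $W_a\subseteq V$, for $a\in V(H)$, such that*

*(a) each $G[W_a]$ is connected and bipartite, with sides $W_a^+\neq\emptyset$ and $W_a^-$,*

*(b) for $a\ne b$, every edge between $W_a$ and $W_b$ joins $W_a^+$ to $W_b^+$, and*

*(c) such an edge exists if and only if $ab\in E(H)$.*

**Lemma 2.4**

*(1) If $G$ has a model of $H$, then $STAB(H)$ is affinely isomorphic to a face of $STAB(G)$.*

*(2) If $G$ has a model of $F$ and $F$ has a model of $H$, then $G$ has a model of $H$.*

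*(3) There is an absolute constant $c_0\ge1$ such that, if $H$ has $h\ge2$ vertices and $\chi(Q)\ge c_0h^3$, then some subgraph of $Q$ (not necessarily induced) has a model of $H$.*

*Proof.* (1) Take the face on which $x_v=0$ outside the sets $W_a$ and $x_u+x_v=1$ for every edge $uv$ inside one of them. A vertex of this face selects one side of each $W_a$. A selection is stable exactly when the indices selecting $W_a^+$ form a stable set of $H$. Retaining one coordinate from each $W_a^+$ gives the isomorphism.

(2) Let $(W_b)$ be the model of $F$ and $(X_a)$ the model of $H$ in $F$. Assign to $a$ the set $\bigcup_{b\in X_a}W_b$, with positive side
$$\bigcup_{b\in X_a^+}W_b^+\ \cup\ \bigcup_{b\in X_a^-}W_b^- .$$
Conditions (a)–(c) follow from the same conditions for the two given models.

(3) We use two published results.

- Geelen, Gerards, Reed, Seymour and Vetta [GGRSV09] proved that, for an absolute constant $c$, every graph of chromatic number at least $ct\sqrt{\log t}$ contains the following: $t$ disjoint trees, an edge joining each pair of trees, and a 2-coloring of their vertices in which tree edges are bichromatic and joining edges are monochromatic.
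- Alon [A94] proved that a graph on $s$ vertices in which no two vertices of degree at least 3 are adjacent has Ramsey number at most $12s$.

Apply the first result to $Q$ with $t=12h^2$, and give each pair of trees the color of the ends of its joining edge. Subdividing every edge of $K_h$ twice gives a graph with $h^2$ vertices. By the second result there is a monochromatic copy of this graph. Call its color positive.

The copy contains the graph $H''$ obtained by subdividing every edge of $H$ twice. The trees and joining edges corresponding to $H''$ form a subgraph of $Q$ with a model of $H''$. Finally, $H''$ has a model of $H$: assign both subdivision vertices of each edge to one of its ends. Now apply (2). ■

For the rest of this section we fix the following.

**A.1.** An integer $h\ge2$, a real $0<\theta\le1/2$, and the parameters
$$L=\lceil\log 4n\rceil,\qquad \beta=\tfrac12\,(512\,c_0h^3L)^{-1/\theta},\qquad \delta=\frac{\beta^7}{16L}.$$
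They satisfy $L\ge 3$, $\beta^\theta\le1/16$, $\beta\le1/(256L)$ and $4\delta<\beta$.

**A.2.** A $(\theta,\delta)$-witness $(w,\pi)$ in $G$, and the set $V_0=\{v:\pi(\Gamma[v])\le4\delta\}$. By Markov's inequality, $\pi(V_0)\ge3/4$.

**Lemma 2.5** *There is a graph $Q$ with $\chi(Q)\ge c_0h^3$ such that $G$ has a model of every subgraph of $Q$.*

We first deduce the two theorems from this lemma. For a sufficiently large absolute constant $C$, the parameters of A.1 satisfy
$$\frac{2\ln n}{\theta\delta}\le(h\log4n)^{C/\theta}.$$
Under the hypothesis of Theorem 1.3, Lemma 2.2 therefore supplies the witness in A.2. By Lemmas 2.4 and 2.5, $G$ has a model of every graph with $h$ vertices. Theorem 1.3 follows from Lemma 2.4(1).

For Theorem 1.2, use (1) to choose a graph $H$ with $h=O((\log2S)^{13})$ vertices and $\mathrm{sxc}(H)>S$. A face of $STAB(G)$ has a semidefinite formulation of size $S$, obtained by adding a linear equation. So $STAB(H)$ is not isomorphic to such a face, and Theorem 1.3 gives Theorem 1.2 with a larger constant $C$.

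The proof of Lemma 2.5 takes two preliminary steps. Call $T\subseteq V$ a *cell* if $G[T]$ is connected and bipartite and has a vertex, its *root*, within distance $L$ in $G[T]$ of every other vertex.

**Lemma 2.6** *Every $R\subseteq V$ with $\pi(R)\ge1/2$ contains a cell $T$ with $\pi(\Gamma[T]\cap R)\ge\beta$.*

*Proof.* Let $J^*$ be inclusion-maximal among the stable subsets of $R$ with $\pi(\Gamma[J^*]\cap R)\le w(J^*)/4$. The empty set is such a subset. Put $R'=R\setminus\Gamma[J^*]$. Since $w(J^*)\le1$, we have $\pi(R')\ge1/4$.

By maximality, every stable $J\subseteq R'$ has $\pi(\Gamma[J]\cap R')\ge w(J)/4$. Together with Definition 2.1(a), this shows that every $U\subseteq R'$ contains a stable set $J$ with
$$\pi(\Gamma[J]\cap R')\ge\tfrac14\,\pi(U)^{1-\theta}.\tag{4}$$

Choose $v\in R'$ with $\pi_v\ge1/(4n)$. Set $U_{-1}=\emptyset$ and $U_0=\{v\}$. For $t=0,1,\dots$, let $J_t$ be a stable set given by (4) for $U=U_t\setminus U_{t-1}$, and put
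$$U_{t+1}=\Gamma[J_0\cup\dots\cup J_t]\cap R'.$$
In particular $J_0=\{v\}$, and the sets $U_t$ increase. Stop at the first $t$ with $\pi(U_{t+1})\ge\beta$.

If $2\pi(U_{t-1})\le\pi(U_t)<\beta$, then
$$\pi(U_{t+1})\ge\tfrac14\big(\pi(U_t)/2\big)^{1-\theta}\ge\tfrac18\,\beta^{-\theta}\pi(U_t)\ge2\pi(U_t).$$
By induction the measure doubles at every step until we stop. Hence we stop with $t\le L$.

For $i\ge1$ we have $J_i\subseteq U_i\setminus U_{i-1}$. So $J_i$ is disjoint from the earlier layers, and each of its vertices has a neighbor in $J_{i-1}$ and none in $J_0\cup\dots\cup J_{i-2}$. Every layer is stable. Therefore $T=J_0\cup\dots\cup J_t$ is a cell with root $v$, and $\Gamma[T]\cap R\supseteq U_{t+1}$. ■

The next lemma produces many cells with private neighborhoods. The danger is that a late cell dominates the neighborhoods of all earlier ones. Choosing cells of minimum cardinality controls this.

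**Lemma 2.7** *There are pairwise anticomplete cells $T_1,\dots,T_M\subseteq V_0$, with $M\le1/\beta$, and sets $B_i\subseteq\Gamma[T_i]\cap V_0$ such that*

*(1) $B_i\cap\Gamma[T_j]=\emptyset$ for $i\neq j$,*

*(2) $\pi(B_i)\le2\beta$ for each $i$, and $\sum_i\pi(B_i)\ge1/(128L)$.*

*Proof.* Put $R_1=V_0$. As long as $\pi(R_i)\ge1/2$, use Lemma 2.6 to choose a cell $T_i\subseteq R_i$ of minimum cardinality such that $D_i=\Gamma[T_i]\cap R_i$ has measure at least $\beta$. Then put $R_{i+1}=R_i\setminus D_i$. The cells are pairwise anticomplete and the sets $D_i$ are disjoint.

Since $4\delta<\beta$, every $T_i$ has at least two vertices. Deleting a vertex farthest from the root leaves a cell, so minimality gives $\pi(D_i)<\beta+4\delta\le2\beta$. The number of cells is therefore between $1/(8\beta)$ and $1/\beta$.

Group the cells by the value of $\lfloor\log|T_i|\rfloor$. Some group has an index set $I$ with $|I|\ge1/(8\beta L)$. Let $a=\min I$ and $s=|T_a|$. We claim that
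$$\pi(\Gamma[T_j]\cap R_a)\le4\beta\qquad\text{for all }j\in I.\tag{5}$$

Indeed, $T_j\subseteq R_a$ and $|T_j|\le2s-1$. Take a breadth-first spanning tree of $G[T_j]$ from its root. A closed walk traversing each tree edge twice has at most $4(s-1)$ positions. Cut it into at most four stretches of at most $s-1$ consecutive positions. Each stretch spans a subtree, and so is a cell, rooted at its vertex nearest to the root of $T_j$. It has fewer than $s$ vertices. By the choice of $T_a$, its closed neighborhood in $R_a$ has measure less than $\beta$. This proves (5).

Form $I'\subseteq I$ by keeping each index independently with probability $1/8$. For $i\in I'$ let
$$B_i=D_i\setminus\bigcup_{j\in I'\setminus\{i\}}\Gamma[T_j].$$
The sets $D_i$, $i\in I$, are disjoint subsets of $R_a$. So (5) gives
$$\mathbf E\sum_{i\in I'}\pi(B_i)\ \ge\ \frac{|I|\beta}{8}-\frac{4\beta|I|}{64}\ =\ \frac{|I|\beta}{16}\ \ge\ \frac1{128L}.$$
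Fix an outcome attaining at least this value, and renumber its cells. ■

*Proof of Lemma 2.5.* Take the sets given by Lemma 2.7. For $u\in B_i$, fix a shortest path $P_u$ in $G[T_i\cup\{u\}]$ from the root of $T_i$ to $u$. It has at most $L+2$ vertices, all in $V_0$. Hence
$$\pi(\Gamma[P_u])\le4\delta(L+2)\le8\delta L.\tag{6}$$
By discarding at most half of the measure of each $B_i$, we may assume that the lengths of the paths $P_u$, $u\in B_i$, all have the same parity. Now $\sum_i\pi(B_i)\ge1/(256L)$.

Define $Q$ on $\{1,\dots,M\}$ as follows. Distinct $i$ and $j$ are adjacent if every vertex set that meets all edges of $G$ between $B_i$ and $B_j$ has measure at least $\beta^3$.

*The chromatic number.* For each nonadjacent pair $i,j$, delete a set of measure less than $\beta^3$ meeting all edges between $B_i$ and $B_j$. The total measure deleted is at most $M^2\beta^3/2\le\beta/2\le1/(512L)$. The remaining sets $B_i'\subseteq B_i$ thus have total measure at least $1/(512L)$.

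For a stable set of $Q$, the corresponding sets $B_i'$ are pairwise anticomplete. By (2), their total measure is at most $(2\beta)^\theta$. Therefore
$$\chi(Q)\ge\frac{(2\beta)^{-\theta}}{512L}=c_0h^3 .$$

*The models.* Let $Q'$ be a subgraph of $Q$, and let $ij$ be an edge of $Q'$. Apply the max-flow min-cut theorem to the edges between $B_i$ and $B_j$, with vertex capacities $\pi$. It gives nonnegative weights on these edges, of total at least $\beta^3$, with load at most $\pi_u$ at each vertex $u$. Draw one edge with probability proportional to its weight, and call its two ends *ports*. A given vertex $u$ is one of these two ports with probability at most $\pi_u/\beta^3$. Do this independently for all edges of $Q'$.

Let $u$ and $u'$ be ports drawn for different edges of $Q'$. By independence and (6),
$$\Pr\big[u'\in\Gamma[P_u]\big]\le8\delta L/\beta^3.$$
There are at most $M^4\le\beta^{-4}$ such ordered pairs, and $8\delta L\beta^{-7}=1/2$. So we can fix the ports in such a way that
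$$u'\notin\Gamma[P_u]\quad\text{whenever $u$ and $u'$ were drawn for different edges of }Q'.\tag{7}$$

For $i\in V(Q')$, let $W_i$ be the union of the paths $P_u$ over the ports $u\in B_i$. If there are no such ports, let $W_i=W_i^+$ consist of the root of $T_i$. The sets $W_i$ are connected, and they are disjoint by Lemma 2.7(1).

A port $u\in B_i$ has a neighbor in some $B_j$ with $j\ne i$, so $u\notin T_i$ by Lemma 2.7(1). Since $P_u$ is a shortest path, (7) shows that the only neighbor of $u$ in $W_i$ is its predecessor on $P_u$. Thus $G[W_i]$ is an induced subgraph of the bipartite graph $G[T_i]$ with pendant ports attached, and it is bipartite. By the choice of parity, all its ports lie on one side. Call that side $W_i^+$.

For $i\neq j$, no edge joins $T_i$ to $T_j\cup B_j$. Hence an edge between $W_i$ and $W_j$ joins two ports, and by (7) it is the edge drawn for $ij\in E(Q')$. So the sets $W_i$ form a model of $Q'$. ■

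## 3 Proof of Theorem 1.4

The following is a weighted form of a standard decomposition of circuits. Korhonen [K21] combined this decomposition with a random stable set to prove circuit lower bounds from tree-width. We apply the same idea to a witness.

**Lemma 3.1** *Consider a $(\max,+)$-circuit of size $S$ whose output never exceeds $\alpha_w(V)$ for $w\ge0$. Let $\pi$ be a probability vector with entries at most $2/3$. There is a family of at most $3S$ pairs $(U,W)$ of anticomplete sets, with $\pi(U),\pi(W)\le2/3$, such that for each $w\ge0$ the output is at most $w(U\cup W)$ for some pair in the family.*

*Proof.* We may assume that every gate feeds the output. Expanding sums of maxima, each gate computes the maximum of $w(D)$ over a family of multisets $D$, its *terms*. Testing the weights $e_u$, and $e_u+e_v$ for $uv\in E$, shows that every term of the output is a stable set.

Let $A_g$ be the union of the terms of a gate $g$, and let $A_g^\perp=V\setminus\Gamma[A_g]$. Every term of a gate is contained in a term of the output. So if $f$ and $f'$ are the inputs of a sum gate, then $A_f$ and $A_{f'}$ are anticomplete.

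Given a term $D$ of the output, walk down an expansion that produces $D$. At a maximum gate follow the input that is used. At a sum gate follow an input $f$ with the larger value of $\pi(A_f)$. By induction, at each gate $g$ visited, the part of $D$ not produced by $g$ lies in $A_g^\perp$. Stop at the first gate $f$ with $\pi(A_f)\le2/3$, which happens at an input gate at the latest. There are three cases.

(a) If $f$ is the output, take the pair $(A_f,\emptyset)$.

(b) If the previous gate $g$ is a maximum gate, take $(A_f,A_g^\perp)$. Here $\pi(A_g^\perp)<1/3$.

(c) If the previous gate is a sum gate, take $(A_f,A_f^\perp)$. Here $\pi(A_f)>1/3$.

In each case the two sets are anticomplete, have measure at most $2/3$, and together contain $D$. The pair is determined by the last step of the walk, so at most $2S+1$ pairs occur. ■

*Proof of Theorem 1.4.* Put
$$\theta=\frac{\epsilon}{2\ln en},\qquad s=\Big\lceil\frac{24\ln 12S}{\theta}\Big\rceil .\tag{8}$$
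Then $(1+\theta)n^\theta\le e^{\epsilon/2}\le1+\epsilon$. For $C$ large, the hypothesis on $k$ implies $k\ge24s\ln n/\theta^2$. Suppose that $\gamma_k(G)>1+\epsilon$. By Lemma 2.2 there is a $(\theta,\delta)$-witness with $\delta\le\theta/(12s)$. Its measure $\pi$ has entries at most $\sqrt\delta\le2/3$.

For each pair $(U,W)$ of Lemma 3.1, let $X=V\setminus(U\cup W)$. By (2),
$$\pi(X)\ge1-(2/3)^\theta\ge\theta/3 .$$
Draw $v_1,\dots,v_s$ independently from $\pi$. By the Chernoff bound, the probability that some $X$ receives fewer than $\theta s/6$ draws is at most $3Se^{-\theta s/24}\le1/4$. The expected number of pairs $i<j$ with $v_i\in\Gamma[v_j]$ is at most $s^2\delta/2\le\theta s/24$. So with probability at least $1/2$ there are at most $\theta s/12$ such pairs.

Fix an outcome for which both bounds hold, and discard one draw from each such pair. What remains is a stable set $J$ with $|J|\le s$ that has at least $\theta s/12$ vertices in every $X$. On the incidence vector of $J$ the optimum is $|J|$, while the circuit outputs at most $(1-\theta/12)|J|$. Its ratio thus exceeds $1+\theta/12=1+\epsilon/(24\ln en)$, a contradiction. ■

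## 4 Applications

The theorem of [BO04] applies to individual valid inequalities in an arbitrary graph, including the "non-simple" ones obtained by identifying vertices. By (F2), so do ours.

**Corollary 4.1** *Let $\phi:F\to G$ be a homomorphism, for example the inclusion of a subgraph. Let $a^Ty\le b$ be valid for $STAB(F)$, with $a\ge0$. Then every $x\in N_+^k(G)$ satisfies*
$$\sum_{u\in V(F)}a_u\,x_{\phi(u)}\le\gamma_k(F)\,b .\qquad ■$$

Theorems 1.2 and 1.4 bound $\gamma_k(F)$ in terms of $F$ alone. One relaxation of $STAB(G)$ therefore accounts, within the stated factors, for all subgraphs that have small formulations or small circuits.

Read in the other direction, Theorem 1.2 turns a lower bound for the hierarchy into a lower bound for all formulations of the same polytope.

**Corollary 4.2** *Let $0<\theta\le1/2$. If $\gamma_k(G)>2n^\theta$, then $\mathrm{sxc}(G)>2^{k^{\theta/C}}/(4n)$, where $C$ is the constant of Theorem 1.2.* ■

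For fixed $\theta$ and $k=n^{\Omega(1)}$, this bound is $2^{n^{\Omega(1)}}$.

Next we turn to two classes defined by forbidden substructures. Recall that $N_+^1(G)=STAB(G)$ for perfect graphs [LS91], and that these have no odd holes.

**Corollary 4.3** *Let $\ell\ge5$ be odd and let $0<\theta\le1/2$. If $G$ has no odd hole of length at least $\ell$, then $\gamma_k(G)\le2n^\theta$ for $k\ge(\ell\log4n)^{C/\theta}$, where $C$ is the constant of Theorem 1.3.*

*Proof.* Otherwise the proof of Theorem 1.3 gives a model $(W_a)$ of the cycle $C_\ell$. Consider closed walks in the subgraph induced by the model. By Definition 2.3, the length of such a walk has the parity of its number of steps between different sets $W_a$. So the subgraph is not bipartite, and each of its odd cycles projects to an odd closed walk in $C_\ell$. A shortest odd cycle is therefore a hole of length at least $\ell$. ■

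For fixed $\ell$ and $\theta$, the weighted stability number of such a graph can thus be estimated within a factor $O(n^\theta)$ in quasi-polynomial time. The proof bounds the value and does not construct the stable set.

Magen and Moharrami [MM09] used [BO04] to show that a constant level of the Sherali–Adams hierarchy has gap $1+\epsilon$ on graphs excluding a minor. For the larger class of graphs excluding an *induced* minor, which contains all string graphs, Bonnet and Chang [BC26] gave a quasi-polynomial time approximation scheme. Lemma 2.2 shows that $N_+$ attains the corresponding gap.

**Corollary 4.4** *For every graph $H$ there is a constant $C_H$ with the following property. If $G$ has no induced minor $H$ and $0<\epsilon\le1$, then $\gamma_k(G)\le1+\epsilon$ for $k\ge C_H\,\epsilon^{-3}\log^4n$.*

*Proof.* Suppose not, and take $\theta$ as in (8). Lemma 2.2 gives a witness with $\delta=2\ln n/(\theta k)$. Discard the vertices of measure zero. For a large integer $t$, form $G^*$ by substituting a clique of size $\lceil t\pi_v\rceil$ for each vertex $v$. It has $(1+o(1))t$ vertices and at most $\delta t^2$ edges.

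The graph $G^*$ does not have the 1-subdivision of $H$ as an induced minor. Indeed, anticomplete sets of $G^*$ project to anticomplete sets of $G$, and connected sets to connected sets. For each edge $ab$ of $H$, join the projected branch sets of $a$ and $b$ by a shortest path through the projected branch set of the subdivision vertex. Adding the interior of this path to the set of $a$ would exhibit $H$ as an induced minor of $G$.

Korhonen and Lokshtanov [KL24, Theorem 1.1] proved that a graph with $m$ edges excluding a fixed induced minor has a set of $O(\sqrt m)$ vertices whose removal leaves components with at most $2/3$ of all vertices each. For $C_H$ large we obtain such a set $X^*$ in $G^*$ with $|X^*|<\theta t/4$.

Let $X$ consist of the vertices of $G$ whose cliques lie entirely in $X^*$. Then $\pi(X)<\theta/4$. Since $\theta<0.3$, every component of $G-X$ has measure at most $2/3+\theta/4+o(1)\le3/4$. By (2), $1-\pi(X)\le(3/4)^\theta\le1-\theta/4$, a contradiction. ■

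We conclude with the limits of these results. Neither Theorem 1.2 nor Theorem 1.4 can hold with $o(\log n)$ rounds, even for $S=O(n)$. Let $G_d$ be the graph on $\mathbb Z_5^d$ in which two vertices are adjacent when their first differing coordinates are adjacent in the cycle $C_5$.

**Proposition 4.5** *Let $n=5^d$. The graph $G_d$ has an exact $(\max,+)$-circuit and a linear extended formulation, both of size $O(n)$. Nevertheless $\gamma_k(G_d)\ge2^{-k-1}n^{1/15}$ for every $k$.*

*Proof.* The graph $G_d$ arises by substituting $G_{d-1}$ for each vertex of $C_5$. Its optimum is the largest of five sums of two optima for $G_{d-1}$, which gives the circuit. Its stable set polytope consists of the vectors $(x^1,\dots,x^5)$ with $x^i\in t_i\,STAB(G_{d-1})$ for some $t\in STAB(C_5)$, which gives the formulation. Its stability number is $2^d$.

Let $\rho=1/\sqrt5$ and $c=2^{-k-1}$. Since $\sqrt5/2>5^{1/15}$, it suffices to show that $x=c\rho^d\mathbf 1$ lies in $N_+^k(G_d)$. We use induction on $k$, for all $d\ge0$ at once. The case $k=0$ is clear.

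Let $A$ be the $5\times5$ matrix with $\rho$ on the diagonal, $0$ on the edges of $C_5$, and $q=(1-\rho)/2<\rho$ elsewhere. Write $\mathbf J$ for an all-ones matrix. The eigenvalues of $A-\rho^2\mathbf J$ are $0$ and $\rho+2q\cos(2\pi/5)$, so it is positive semidefinite. Define $Z_0=(1)$ and
$$Z_d=A\otimes\rho^{2d-2}\mathbf J+\rho I\otimes(Z_{d-1}-\rho^{2d-2}\mathbf J).$$
By induction on $d$, $Z_d$ has diagonal entries $\rho^d$ and $Z_d\succeq\rho^{2d}\mathbf J$. If $u$ and $v$ first differ in coordinate $i$, its $(u,v)$ entry is $A_{u_iv_i}\rho^{2d-i-1}$. Hence $Y=c^2Z_d+(c-c^2)\rho^dI$ has diagonal $x$ and satisfies (i).

Fix $v$. For each $i$, the non-neighbors of $v$ that first differ from it in coordinate $i$ form two copies of $G_{d-i}$. On these copies the vector $Ye_v/x_v$ is at most $c\rho^{d-i}$. It equals 1 at $v$ and vanishes elsewhere. Copies belonging to different values of $i$ are anticomplete.

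So $Ye_v/x_v$ is at most the average of two vectors, each equal to $1$ at $v$, to $2c\rho^{d-i}$ on one copy for every $i$, and to $0$ elsewhere. Both lie in $N_+^{k-1}(G_d)$ by induction and (F3). Also $0\le(x-Ye_v)/(1-x_v)\le2x$, and $2x\in N_+^{k-1}(G_d)$. Condition (ii) now follows from (F1). ■

Nor can Theorem 1.4 be made exact. Au and Tunçel [AT23] consider the graph formed by disjoint paths $i_0i_1i_2$, for $1\le i\le t$, together with the edges $i_0j_2$ for $i\ne j$. They prove that its $N_+$-rank is linear in $t$. Yet it has an exact circuit of size $O(t^2)$, because a stable set that contains both some $i_0$ and some $j_2$ must have $i=j$.

We have not determined whether the factor $2n^\theta$ in Theorem 1.2 is necessary. It is possible that a number of rounds polynomial in $\log(n\cdot\mathrm{sxc}(G))$ and $1/\epsilon$ always gives gap $1+\epsilon$.

## References

[A94] N. Alon, Subdivided graphs have linear Ramsey numbers, *J. Graph Theory* **18** (1994), 343–347.

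[AT23] Y. H. Au and L. Tunçel, Stable set polytopes with high lift-and-project ranks for the Lovász–Schrijver SDP operator, arXiv:2303.08971.

[BRS11] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *Proc. FOCS* (2011).

[BO04] D. Bienstock and N. Ozbay, Tree-width and the Sherali–Adams operator, *Discrete Optimization* **1** (2004), 13–21.

[BC26] É. Bonnet and Y. Chang, QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators, arXiv:2610.16025.

[BPR15] G. Braun, S. Pokutta and A. Roy, Strong reductions for extended formulations, arXiv:1512.04932.

[CLRS16] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *J. ACM* **63** (2016).

[CSSS21] M. Chudnovsky, A. Scott, P. Seymour and S. Spirkl, Pure pairs. II. All subdivisions of a graph, *Combinatorica* **41** (2021).

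[FMPTW15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* **62** (2015).

[GGRSV09] J. Geelen, B. Gerards, B. Reed, P. Seymour and A. Vetta, On the odd-minor variant of Hadwiger's conjecture, *J. Combin. Theory Ser. B* **99** (2009), 20–29.

[GS98] A. M. H. Gerards and F. B. Shepherd, The graphs with all subgraphs t-perfect, *SIAM J. Discrete Math.* **11** (1998), 524–545.

[JS20] S. Jukna and H. Seiwert, Approximation limitations of pure dynamic programming, arXiv:2012.12831.

[K21] T. Korhonen, Lower bounds on dynamic programming for maximum weight independent set, *Proc. ICALP* (2021); arXiv:2102.06901.

[KL24] T. Korhonen and D. Lokshtanov, Induced-minor-free graphs: separator theorem, subexponential algorithms, and improved hardness of recognition, *Proc. SODA* (2024); arXiv:2308.04795.

[KoL26] P. K. Kothari and A. D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

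[KMR17] P. K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proc. STOC* (2017).

[L03] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver and Lasserre relaxations for 0-1 programming, *Math. Oper. Res.* **28** (2003), 470–496.

[LRS15] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proc. STOC* (2015).

[LS91] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, *SIAM J. Optim.* **1** (1991), 166–190.

[MM09] A. Magen and M. Moharrami, Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy, *Proc. APPROX* (2009).

[NSS24] T. Nguyen, A. Scott and P. Seymour, Subdivisions and near-linear stable sets, preprint (2024).
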